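# THE LOCAL COMPLEXITY OF THE GAUSS-NEWTON METHOD WITH INTERIOR ELLIPSOIDAL TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how fast the interior iteration in the hybrid method of Sagara and Fukushima approaches a boundary solution of a linearly constrained nonlinear least squares problem. We assume $C^3$ residuals, second order sufficiency, strict complementarity and a positive definite reduced Gauss-Newton matrix. Let $\theta$ be the largest eigenvalue of the reduced Hessian relative to that matrix. Over nearby starting points and initial radii at least $\epsilon$, the worst-case number of iterations needed for accuracy $\epsilon$ has exact order $\log(1/\epsilon)$, $\epsilon^{-1/2}$ or $\epsilon^{-1}$, according as $\theta<2$, $\theta=2$ or $\theta>2$. Under a condition on the parameters, which the published values satisfy, we also give a strongly convex example whose error decays like $1/k$ from an open set of starting points. Keeping two radii restores local linear convergence for every $\theta$, even without strict complementarity.

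## 1. Introduction

In [10, 11], Sagara and Fukushima combine Gauss-Newton steps in interior ellipsoids with an active set strategy that freezes every variable falling below a threshold $\epsilon_1$. Freezing is introduced to avoid numerical instability, and finite termination is proved without a rate. Our aim is to find what the interior iteration costs before anything is frozen, and hence what is paid for a small threshold.

The ellipsoids are those of Dikin [6]. With exact second order information, linear rates are known. Tseng [12] proves linear convergence of the objective values for quadratic programs, and Monteiro and Wang [7] do so for a class of convex or concave functions. Tseng, Bomze and Schachinger [13] obtain sublinear upper bounds for a first order variant applied to quadratic objectives. Coleman and Li [3] reach quadratic convergence with second derivatives and a different scaling. Rieussec and Bastin [9] examine how the radius rule affects local behavior in unconstrained problems. Closest to our question, Bonnans and Pola [2] use Dikin ellipsoids with an approximate Hessian and a line search, and give sufficient conditions under which the unit step is eventually accepted. We know of no earlier matching upper and lower bounds for this iteration with an inexact Hessian, nor of a linear rate with these ellipsoids that allows an arbitrarily large Hessian error.

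We study the problem

$$\text{minimize }\ f(x)=\tfrac12\|F(x)\|^2\quad\text{subject to }\ s_i(x):=b_i-a_i^Tx\ge0,\quad i=1,\dots,m, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^\ell$ is $C^3$ and the $a_i$ span $\mathbb R^n$. The latter holds when the constraints include $x\ge0$, as in [11]. A point is *interior* if all $s_i(x)>0$, and we assume that one exists.

The answer depends on a number $\theta$, defined in Section 3, that also governs the undamped Gauss-Newton method on the optimal face. That method is locally convergent for $\theta<2$ and unstable for $\theta>2$ (cf. [8]). In unconstrained problems a trust region removes this instability and gives a linear rate. We show that at a boundary solution it does not: under the regularity assumptions above, the worst-case cost jumps from logarithmic to polynomial in $1/\epsilon$ at $\theta=2$.

The slow runs are oscillations of period two. They resemble those of gradient methods at the "edge of stability" [1]. Our remedy mixes short and long steps, an idea used by Davis, Drusvyatskiy and Jiang [5] for gradient descent under quartic growth.

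Section 2 states the interior iteration and its modification. Section 3 proves the rates. Section 4 gives an example in which the slowdown lasts forever, for any initial radius.

## 2. Algorithms

Let $g(x)=\nabla f(x)$ and $H(x)=\nabla F(x)\nabla F(x)^T$. At an interior point put

$$E(x)=\sum_{i=1}^m\frac{a_ia_i^T}{s_i(x)^2},\qquad \|p\|_x^2=p^TE(x)p,\qquad \chi(x)^2=g(x)^TE(x)^{-1}g(x).$$

When no variable is frozen, the subproblem of [11] is

$$\text{minimize }\ \psi(x,p)=g(x)^Tp+\tfrac12p^TH(x)p\quad\text{subject to }\ \|p\|_x\le\Delta, \tag{2.1}$$

with $0<\Delta<1$. Its constraint implies

$$(1-\Delta)s_i(x)\le s_i(x+p)\le(1+\Delta)s_i(x). \tag{2.2}$$

For a solution $p$, write

$$\pi=\pi(x,\Delta)=-\psi(x,p),\qquad \rho=\frac{f(x)-f(x+p)}{\pi}.$$

Fix $0<\mu<\eta<1$, $\gamma>1$ and $0<\Delta_{max}<1$. Initial radii are taken in $(0,\Delta_{max}]$. One *iteration* is one call of the following procedure.

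**Step**$(x,\Delta)$

> Solve (2.1) and compute $\rho$ (stop if $\pi=0$).
>
> **if** $\rho<\mu$ **then** $\Delta:=\Delta/2$ (the step is *rejected*)
>
> **else** $x:=x+p$ (the step is *accepted*), and **if** $\rho\ge\eta$ **then** $\Delta:=\min(\gamma\Delta,\Delta_{max})$.

**Algorithm 1**

> **repeat** Step$(x,\Delta)$.

The hybrid method of [11] coincides with Algorithm 1 until some slack falls below $\epsilon_1$ or some trial step is shorter than a second tolerance $\epsilon_2$.

Informally, one radius has to serve two purposes. By (2.2), the active slacks can decrease geometrically only if $\Delta$ is often large. But a large $\Delta$ leaves the step along the optimal face undamped. This suggests keeping a second radius $\Gamma$, to be used only when it promises more than the decrease of order $\chi^2$ guaranteed by a short step.

**Algorithm 2**

> **repeat**
>
> **if** $\chi(x)^2\le\Gamma\,\pi(x,\Gamma)$ **then** Step$(x,\Gamma)$ **else** Step$(x,\Delta)$.

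An iteration of Algorithm 2 needs at most two subproblems, one linear system for $\chi$, and one evaluation of $F$.

## 3. Convergence

Let $x^*$ be a feasible point with nonempty active set $\mathcal A$. Put $g^*=g(x^*)$ and $T=\{d\mid a_i^Td=0,\ i\in\mathcal A\}$. Split $E=E_{\mathcal A}+E_0$ into its active and inactive terms, and write $\|p\|_{\mathcal A}^2=p^TE_{\mathcal A}(x)p$. Since the $a_i$ span $\mathbb R^n$, there is a basis matrix $Z$ of $T$ with $Z^TE_0(x^*)Z=I$. Define

$$G=Z^T\nabla^2f(x^*)Z,\qquad B=Z^TH(x^*)Z.$$

We use the following assumptions.

- **(A1)** Every $d\ne0$ with $a_i^Td\le0$ for $i\in\mathcal A$ satisfies either $g^{*T}d>0$, or $g^{*T}d=0$ and $d^T\nabla^2f(x^*)d>0$.
- **(A2)** $B$ is positive definite.
- **(A3)** $g^*=-\sum_{i\in\mathcal A}\lambda_ia_i$ with all $\lambda_i>0$.

Assumption (A2) is condition (2.7) of [11] on the optimal face. The active $a_i$ need not be linearly independent. By (A1), $g^*\in T^\perp$ and $G$ is positive definite. We set

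$$\theta=\lambda_{\max}(B^{-1}G),$$

with $\theta=0$ if $T=\{0\}$.

Write $x-x^*=y+Zz$ and $p=p_\perp+Zq$ with $y,p_\perp\in T^\perp$, and let

$$\delta=f(x)-f(x^*),\qquad \sigma=g^{*T}(x-x^*),\qquad w=Z^Tg(x).$$

Let $U$ be the set of interior points in a fixed ball about $x^*$ with $\delta<\bar\delta$. First the ball and then $\bar\delta$ are taken sufficiently small. The letters $c,C$ denote positive constants that depend only on the problem and the parameters, and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$. A superscript $+$ marks a value after the iteration.

We begin with estimates of the usual trust region kind (cf. [4]).

**Proposition 3.1** *Assume (A1) and (A2). For $x\in U$, $0<\Delta<1$ and any solution $p$ of (2.1),*

$$\|x-x^*\|^2\le C\delta,\qquad \delta+\|w\|\le C\chi, \tag{3.1}$$

$$\pi\ge c\Delta\delta,\qquad \pi\ge c\chi\min\{\Delta,\chi\}, \tag{3.2}$$

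$$\|p\|\le C(\|w\|+\Delta\|y\|),\qquad |1-\rho|\le C\|p\|^2/\pi. \tag{3.3}$$

*There is $c_0>0$ such that $\Delta\le c_0\chi$ implies $\rho\ge\eta$. Accepted steps stay in $U$.*

**Proof.** Let $d=x-x^*$ and $Q=d^T\nabla^2f(x^*)d$. By (A1) and compactness, $\sigma\ge0$, and either $\sigma\ge c\|d\|$ or $Q\ge c\|d\|^2$. We have

$$\delta=\sigma+\tfrac12Q+O(\|d\|^3),\qquad g^Td=\sigma+Q+O(\|d\|^3).$$

In both cases $\delta\ge c\|d\|^2$ and $g^Td\ge\delta/2$. Also $\|d\|_x\le\sqrt m$ and $\|Zw\|_x\le C\|w\|$. Since $\chi$ is the dual norm of $g$, testing it on $d$ and $Zw$ completes (3.1).

The trial step $-c\Delta d$ with $c$ small gives the first bound in (3.2). Since $E\succeq cI$, minimizing $\psi$ along $-E^{-1}g$ gives the second.

For $i\in\mathcal A$ we have $|a_i^Tp_\perp|\le s_i\|p\|_{\mathcal A}$ and $s_i\le C\|y\|$. These $a_i$ span $T^\perp$, so every vector $p$ satisfies

$$\|p_\perp\|\le C\|y\|\,\|p\|_{\mathcal A}. \tag{3.4}$$

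A solution of (2.1) has a multiplier $\nu\ge0$ with

$$g+Hp+\nu Ep=0,\qquad \nu(\Delta-\|p\|_x)=0. \tag{3.5}$$

The matrix $K=Z^T(H+\nu E_0)Z$ satisfies $K\succeq c(1+\nu)I$. Multiplying (3.5) by $Z^T$ therefore gives

$$q=-K^{-1}w+O(\|p_\perp\|). \tag{3.6}$$

This and (3.4) prove the first part of (3.3). The second is Taylor's theorem.

Since $\|p\|\le C\Delta$, we get $|1-\rho|\le C\Delta/\chi$ when $\Delta\le\chi$, which yields $c_0$. Finally, $d$ and $p$ are $O(\bar\delta^{1/2})$, so $x+p$ lies in the ball, and an accepted step decreases $\delta$. □

Under (A3) the step can be described more precisely. Let

$$\alpha=(g^{*T}E_{\mathcal A}(x)^{-1}g^*)^{1/2},$$

where the inverse is taken on $T^\perp$. Since $\sigma=\sum_{i\in\mathcal A}\lambda_is_i$, (2.2) gives

$$\sigma^+/\sigma,\ \ \alpha^+/\alpha\ \in[1-\Delta,1+\Delta]. \tag{3.7}$$

**Proposition 3.2** *Assume (A1)–(A3). For $x\in U$ and $0<\Delta<1$,*

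$$\|y\|\asymp\alpha\asymp\sigma,\qquad \chi\asymp\|x-x^*\|\asymp\sigma+\|w\|,\qquad \delta\asymp\sigma+\|w\|^2, \tag{3.8}$$

$$0<\nu\le\chi/\Delta,\qquad \|p\|_x=\Delta,\qquad \nu\|p\|_{\mathcal A}=\alpha(1+O(\chi)). \tag{3.9}$$

*The quantity $\xi=\chi\|w\|/(1+\nu)+\Delta\sigma$ satisfies $\xi\le C\pi$, and*

$$q=-(B+\nu I)^{-1}w+O(\xi),\qquad w(x+p)=w+Gq+O(\xi), \tag{3.10}$$

$$\pi=\tfrac12q^TBq+\nu\Delta^2+O(\xi\|p\|),\qquad (1-\rho)\pi=\tfrac12q^T(G-B)q+O(\xi\|p\|). \tag{3.11}$$

**Proof.** Positivity of the $\lambda_i$ gives $\sigma\asymp\|y\|$. Next, $\alpha\ge g^{*T}y/\|y\|_{\mathcal A}\ge\sigma/\sqrt m$, while (3.4) gives $\alpha\le C\|y\|$. From $w=Gz+O(\|y\|+\|z\|^2)$ we obtain $\|x-x^*\|\asymp\sigma+\|w\|$. For every vector $p$,

$$g^Tp=g^Tp_\perp+w^Tq\le C(\sigma+\|w\|)\|p\|_x,$$

so $\chi\le C(\sigma+\|w\|)$. The rest of (3.8) follows from (3.1) and $\delta=\sigma+O(\|x-x^*\|^2)$.

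Multiplying (3.5) by $p^T$ gives $\nu\|p\|_x\le\chi$. Thus $g-g^*$, $Hp$ and $\nu E_0p$ are all $O(\chi)$, and

$$\nu E_{\mathcal A}p=-g^*+u,\qquad u\in T^\perp,\quad \|u\|\le C\chi.$$

By (3.4), the norm of $u$ dual to $\|\cdot\|_{\mathcal A}$ is $O(\chi\alpha)$. This proves the last relation in (3.9). In particular $\nu>0$, and the other relations follow.

We have $K^{-1}=(B+\nu I)^{-1}+O(\chi/(1+\nu))$ and $\|p_\perp\|\le C\Delta\sigma$. Hence (3.6) gives the formula for $q$, and also $\chi\|p\|\le C\xi$. The remaining formulas in (3.10) and (3.11) follow from Taylor's theorem and the identity $\pi=\frac12p^THp+\nu\Delta^2$.

Finally, $p$ minimizes $\psi(x,\cdot)+\frac\nu2\|\cdot\|_x^2$. Comparison with $-ZK^{-1}w$ gives

$$\pi\ge\tfrac12w^TK^{-1}w\ge c\|w\|^2/(1+\nu).$$

By (3.9) and (3.2), $\sigma^2/\nu\le C\Delta\sigma\le C\pi$. As $\chi\|w\|\le C(\sigma^2+\|w\|^2)$, we conclude that $\xi\le C\pi$. □

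Let $N(\epsilon)$ be the supremum, over $x^0\in U$ and $\Delta_0\in[\epsilon,\Delta_{max}]$, of the number of iterations Algorithm 1 needs to reach $\delta\le\epsilon$. Some lower bound on $\Delta_0$ is necessary, since otherwise the supremum is infinite.

**Theorem 3.1** *Assume (A1)–(A3). For every choice of $\mu,\eta,\gamma,\Delta_{max}$ as in Section 2, as $\epsilon\to0$,*

$$N(\epsilon)\asymp\begin{cases}\log(1/\epsilon)&\text{if }\theta<2,\\ \epsilon^{-1/2}&\text{if }\theta=2,\\ \epsilon^{-1}&\text{if }\theta>2.\end{cases}$$

**Proof.** Parts (a)–(d) give the upper bounds, and parts (e)–(g) the lower bounds. For the former, consider a run with $\delta_L>\epsilon$.

*(a) Reduction to accepted steps.* Suppose $\varphi_k$ is nonincreasing and

$$c\delta_k\le\varphi_k\le\min\{\Delta_{max},c_0\chi_k/2\}.$$

While $\Delta_k<\varphi_k$, the radius is multiplied by $\gamma$ or reaches $\Delta_{max}$. It is halved only when it exceeds $2\varphi_k$. So there is $k_0\le C\log(1/\epsilon)$ with $\Delta_k\ge\varphi_k$ for all $k\ge k_0$.

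We may assume $L>k_0$. If $S$ of the iterations $k_0\le k<L$ are accepted, then $c\epsilon\le\Delta_L\le\gamma^S2^{-(L-k_0-S)}$. Hence

$$L\le C(S+\log(1/\epsilon)). \tag{3.12}$$

Take $\varphi=c\delta$. By (3.2), each of these accepted steps has $\delta^+\le\delta-c\delta^2$. Thus $S\le C/\epsilon$, and $N(\epsilon)\le C/\epsilon$ for every $\theta$.

*(b) A monotone quantity for $\theta\le2$.* Use the norm $|w|=(w^TG^{-1}w)^{1/2}$. The matrix $G(B+\nu I)^{-1}$ is self-adjoint for this norm, with eigenvalues in $[c/(1+\nu),\ \theta/(1+c\nu)]$. By (3.10), an accepted step satisfies

$$|w^+|\le|w|-c\,\frac{2-\theta+\nu}{(1+\nu)^2}\,|w|+C\xi.$$

Here $\xi\le C\pi\le C(\delta-\delta^+)$. So for a large constant $C_1$, the quantity $M=|w|+C_1\delta$ is nonincreasing. Moreover $M\asymp\chi$.

Apply (a) with $\varphi=cM$, and from now on consider only $k\ge k_0$. Then $\Delta\ge c\chi$, and (3.9) gives $c\sigma/\Delta\le\nu\le C$. Every accepted step therefore satisfies

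$$\delta-\delta^+\ge c(\Delta\delta+M^2),\qquad M-M^+\ge c\Big(2-\theta+\frac\sigma\Delta\Big)|w|+c\Delta\delta, \tag{3.13}$$

$$|w^+|\le(1+C\chi)|w|+C\Delta\sigma. \tag{3.14}$$

*(c) Steps that only enlarge the radius.* Put

$$\Omega_1=\frac{|w|}{\sqrt{\Delta\sigma}},\qquad \Omega_2=\sigma^{1/3}\Delta^{-1/6},\qquad \Omega=\Omega_1+\Omega_2.$$

By (3.2) and (3.3), $|1-\rho|\le C(\Omega_1^2+\sigma)$. So there is $\kappa>0$ such that $\Omega_1\le\kappa$ implies $\rho\ge\eta$. Since $\Delta\ge c\sigma$, we have $\Omega_2\le C\sigma^{1/6}\le\kappa/2$.

Choose $0<\bar\Delta\le\Delta_{max}/\gamma$ with $\gamma(1-\bar\Delta)>1$ and $(1+\bar\Delta)^2<\gamma$. Call an accepted step *idle* if $\Omega\le\kappa$ and $\Delta\le\bar\Delta$, and *productive* otherwise. By (3.7) and (3.14), every accepted step satisfies

$$\Omega_1^+\le\Big(\frac{\Delta}{(1-\Delta)\Delta^+}\Big)^{1/2}\big((1+C\chi)\Omega_1+C\sigma^{1/6}\Omega_2\big),\qquad \Omega_2^+\le\Big(\frac{(1+\Delta)^2\Delta}{\Delta^+}\Big)^{1/6}\Omega_2.$$

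Thus $\Omega^+\le C\Omega$. An idle step has $\Delta^+=\gamma\Delta$, and so $\Omega^+\le(1-c)\Omega$. At a rejected step, $\min\{\Omega,\kappa\}$ equals $\kappa$ both before and after.

Since $c\epsilon\le\min\{\Omega,\kappa\}\le\kappa$ throughout, we obtain

$$S\le C(P+\log(1/\epsilon)),$$

where $P$ is the number of productive steps.

*(d) Productive steps.* Such a step has $\Delta>\bar\Delta$ or $|w|\ge\frac\kappa2\sqrt{\Delta\sigma}\ge c\sigma$. If $\theta<2$, then in either case (3.13) gives $M^+\le(1-c)M$. Hence $P\le C\log(1/\epsilon)$.

If $\theta=2$, consider the productive steps with $t<\delta\le2t$, where $t<\bar\delta$. Those with $\Delta\ge t^{1/2}$ or $M\ge t^{3/4}$ decrease $\delta$ by at least $ct^{3/2}$, so there are at most $Ct^{-1/2}$ of them.

For the others, (3.8) gives $\sigma\ge ct$, and $\Delta<t^{1/2}\le\bar\Delta$. Hence $|w|\ge c\sqrt{\Delta\sigma}$, and by (3.13),

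$$M-M^+\ge c\sigma^{3/2}\Delta^{-1/2}\ge ct^{5/4}.$$

As $M<t^{3/4}$ and $M$ is nonincreasing, there are again at most $Ct^{-1/2}$ such steps. Summing over $t=\epsilon,2\epsilon,4\epsilon,\dots$ gives $P\le C\epsilon^{-1/2}$. With (3.12), this proves the upper bounds.

*(e) Starting points.* By (3.7) and (3.8), $\delta_k\ge c(1-\Delta_{max})^k\sigma_0$. This settles $\theta<2$.

For the other cases, fix $\hat y\in T^\perp$ with $a_i^T\hat y<0$ for $i\in\mathcal A$. The component $y$ of any interior point will do. The function $\alpha$ depends only on $y$ and is positively homogeneous, and $G$ is nonsingular. By the implicit function theorem, any small values of $\alpha>0$ and $w$ are attained at a point of $U$ with $y$ a positive multiple of $\hat y$. Below, $t>0$ is small.

*(f) The case $\theta=2$.* Choose $e\ne0$ with $Ge=2Be$, scaled so that $(1+2e^TBe)^{-1}=(\mu+\eta)/2$. Start with

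$$\alpha=t,\qquad w=t^{3/4}Ge,\qquad \Delta=t^{1/2}.$$

Put $u_k=(-1)^kt^{-3/4}w_k-Ge$. Suppose that at iteration $k$ the radius is still $t^{1/2}$, and that $|u_k|\le\zeta$ and $|\alpha_k/t-1|\le\zeta$ for a small constant $\zeta$.

Then $\chi$ and $\|p\|$ are $O(t^{3/4})$, and $\xi=O(t^{3/2})$. Since $\Delta^2=\|p\|_{\mathcal A}^2+O(\|p\|^2)$, (3.9) gives $\nu=(1+o(1))\alpha/\Delta=O(t^{1/2})$. So (3.10) and (3.11) yield

$$\rho=(1+2e^TBe)^{-1}+O(\zeta)+o(1)\in(\mu,\eta),\qquad w^+=(I-GB^{-1})w+O(t^{5/4}).$$

The step is accepted and the radius is unchanged. The matrix $I-GB^{-1}$ is nonexpansive for $|\cdot|$ and maps $Ge$ to $-Ge$. Hence $|u_{k+1}|\le|u_k|+Ct^{1/2}$. Together with (3.7), this shows that the supposition persists for $ct^{-1/2}$ iterations, during which $\delta\ge ct$. Taking $t$ to be a large constant multiple of $\epsilon$ proves the bound.

*(g) The case $\theta>2$.* Use the variables

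$$e=G^{-1}w/\alpha,\qquad r=\Delta/\alpha.$$

Define $\tau=\tau(e,r)>0$ and $v=v(e,r)$ by

$$v=-(B+\tau^{-1}I)^{-1}Ge,\qquad \tau^2+\|v\|^2=r^2. \tag{3.15}$$

Since $\|v\|$ is nondecreasing in $\tau$, the solution is unique and smooth for $r>0$.

Let $(e,r)$ range over a compact set on which $r>0$. Then $\chi=O(\alpha)$ and $\xi=O(\alpha^2)$. By (3.9) and (3.10), the pair $(1/\nu,q/\alpha)$ satisfies (3.15) up to $O(\alpha)$. By the same monotonicity, it equals $(\tau,v)+O(\alpha)$. Thus $\rho=R(e,r)+O(\alpha)$, and an accepted step with unchanged radius gives

$$e^+=\Phi(e,r)+O(\alpha),\qquad r^+=r+O(\alpha), \tag{3.16}$$

where

$$\Phi=e+v,\qquad R=1-\frac{v^T(G-B)v}{v^TBv+2r^2/\tau}.$$

The map $\Phi$ is odd in $e$, and $R$ is even in $e$.

Because $\theta>2$, the largest eigenvalue of $\frac12G-B$ is positive. Call it $1/\tau_c$, and let $V$ be its eigenspace. For $r>\tau_c$, consider the sphere

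$$\Sigma_r=\{e\in V\mid \tau_c^2+4\|e\|^2=r^2\}.$$

On $\Sigma_r$ we have

$$\tau=\tau_c,\qquad v=-2e,\qquad \Phi=-e,\qquad R=\frac{\tau_c^2}{r^2+2\tau_ce^TBe}.$$

Along a ray in $V$, the last expression takes every value in $(0,1)$. Fix $r^\circ>\tau_c$ and $e^\circ\in\Sigma_{r^\circ}$ with $R=(\mu+\eta)/2$. Fix also a compact neighborhood $\mathcal N$ of $(e^\circ,r^\circ)$ on which $r>\tau_c$ and $\mu<R<\eta$.

We show that $\Sigma_r$ attracts. Differentiating $Bv+v/\sqrt{r^2-\|v\|^2}=-Ge$ at $e\in\Sigma_r$ gives

$$\partial_e\Phi=I-J^{-1}G,\qquad J=B+\tau_c^{-1}I+4\tau_c^{-3}ee^T.$$

The matrix $2J-G$ is positive semidefinite. Its kernel is $V\cap e^\perp$, the tangent space of $\Sigma_r$. In the inner product defined by $G$, the map $\partial_e\Phi$ is therefore self-adjoint, and its eigenvalues on the normal space lie in $(-1,1)$. By compactness they are bounded away from $\pm1$, uniformly for the values of $r$ occurring in $\mathcal N$.

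Let $\omega$ be the distance from $e$ to $\Sigma_r$ in this inner product, and let $\hat e$ be a nearest point. Then $e-\hat e$ is normal. So there is $\beta<1$ such that, for small $\omega$, the point $\Phi(e,r)$ lies within $\beta\omega$ of $-\hat e\in\Sigma_r$.

Start with $\alpha=t$, $e=e^\circ$ and $\Delta=r^\circ t$. While $((-1)^ke_k,r_k)\in\mathcal N$, every step is accepted, the radius is unchanged, and $\alpha_k=\Delta/r_k\asymp t$. Since $\Sigma_r$ is Lipschitz in $r$, (3.16) gives $\omega_{k+1}\le\beta\omega_k+Ct$. By induction $\omega_k=O(t)$, and so

$$\|e_{k+1}+e_k\|+|r_{k+1}-r_k|\le Ct.$$

Leaving $\mathcal N$ thus takes at least $c/t$ iterations, during which $\delta\ge ct$. Again take $t$ to be a large constant multiple of $\epsilon$. □

During the runs in (f) and (g), the steps have length at least $ct$. By (2.2), all slacks remain at least $ct$ as well. These two lower bounds therefore hold for the hybrid method too, with $\epsilon=\max\{\epsilon_1,\epsilon_2\}$.

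We now show that the second radius removes the threshold at $\theta=2$. Assumption (A3) is not needed.

**Theorem 3.2** *Assume (A1) and (A2), and start Algorithm 2 in $U$. Every accepted step satisfies $\delta^+\le(1-c)\delta$, and $\delta\le\epsilon$ is reached in $O(\log(1/\epsilon))$ iterations. Here the constants may also depend on the initial radii.*

**Proof.** When $\Gamma$ is used, (3.1)–(3.3) and the switching test give

$$\|p\|^2\le C(\chi^2+\Gamma^2\delta)\le C\Gamma\pi.$$

Hence $|1-\rho|\le C\Gamma$. A small $\Gamma$ is therefore never halved, so $\Gamma_k\ge c$ for all $k$. By (3.2), an accepted step of this kind has $\delta-\delta^+\ge c\delta$.

When $\Delta$ is used, the test gives $\chi^2>\Gamma\pi(x,\Gamma)\ge c\delta$. So $\Delta$ is halved only if $\Delta>c_0\chi\ge c\sqrt\delta$. Since $\delta$ is nonincreasing, induction gives $\Delta_k\ge c\sqrt{\delta_k}$ for all $k$. The second bound in (3.2) shows that an accepted step of this kind also has $\delta-\delta^+\ge c\delta$.

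Thus there are $O(\log(1/\epsilon))$ accepted steps while $\delta>\epsilon$. The product $\Gamma\Delta$ is halved at each rejection, grows by at most the factor $\gamma$ otherwise, and stays above $c\sqrt\epsilon$. So the rejections obey a bound of the same order. □

## 4. An example

The slow runs in Theorem 3.1 depend on $\epsilon$. We now exhibit single runs that are slow forever. For $0<h<1$, consider

$$\text{minimize }\ \tfrac12\|F(x)\|^2\ \text{ subject to } x\ge0,\qquad F(x)=\Big(1+x_1,\ \sqrt h\,(x_2-1),\ 1+\tfrac12(x_2-1)^2\Big)^T. \tag{4.1}$$

With $s=x_1$ and $z=x_2-1$, the solution is $x^*=(0,1)$ and

$$\delta=s+\tfrac12s^2+\tfrac12(1+h)z^2+\tfrac18z^4.$$

The objective is strongly convex, (A1)–(A3) hold, and $\theta=1+1/h$.

Put $\eta'=\min\{\eta,(1+\mu)/2\}$. We require

$$\eta\ne\tfrac12(1+\mu),\qquad \sqrt{\mu/\eta'}<2^{i_0}\gamma^{j_0}<1\ \text{ for some integers } i_0,j_0. \tag{4.2}$$

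The second condition always holds if $\log_2\gamma$ is irrational. The values $\mu=0.3$, $\eta=0.7$, $\gamma=1.2$ used in [11] satisfy (4.2) with $i_0=0$ and $j_0=-1$.

**Theorem 4.1** *Assume (4.2). There are arbitrarily small $h>0$ with the following property. For every $\Delta_0\in(0,\Delta_{max}]$, there is a nonempty open set of starting points from which Algorithm 1, applied to (4.1), satisfies*

$$\lim_{k\to\infty}k\,\big(f(x^k)-f(x^*)\big)=\frac{1-h}{2}.$$

*From each of these points, the hybrid method needs at least a constant times $1/\max\{\epsilon_1,\epsilon_2\}$ iterations as $\epsilon_1,\epsilon_2\to0$.*

**Proof.** Put $e=|z|/s$, $r=\Delta/s$ and $\tau=1/\nu$, and write $p=(-us^2,-vz)$. We consider only states with $s\le h^{3/2}$ and $e>0$ bounded. Until part (e), constants are independent of $h$.

Equation (3.5) gives

$$u=\frac{\tau(1+s)}{1+\tau s^2},\qquad v=\frac{\tau(1+h+z^2/2)}{(1+z)^{-2}+\tau(h+z^2)}.$$

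Since $us\le\Delta<1$, we have $\tau s<1$. Hence, each up to a factor $1+O(s)$,

$$u=\tau,\qquad v=\frac{(1+h)\tau}{1+h\tau},\qquad r^2=\tau^2+v^2e^2. \tag{4.3}$$

An accepted step gives

$$s^+=(1-us)s,\qquad e^+=\frac{|v-1|\,e}{1-us}.$$

Only the third residual is nonlinear. Expanding it yields the exact formula

$$1-\rho=\frac{v^2e^2\,(1+z^2/2+zp_2+p_2^2/4)}{u^2s^2+(h+z^2)v^2e^2+2r^2/\tau}. \tag{4.4}$$

Let $\Phi_h(e,r)$ and $R_h(e,r)$ be the values of $(v-1)e$ and $\rho$ in the limit $s\to0$. They are smooth in $(e,r,h)$ up to $h=0$. On compact subsets of $\{e>0,\ r>0\}$ they differ from the true values by $O(s)$. In particular,

$$\Phi_0=\Big(\frac r{\sqrt{1+e^2}}-1\Big)e,\qquad R_0=1-\frac{re^2}{2(1+e^2)^{3/2}}.$$

Put $\tau_c=2/(1-h)$. For $r>\tau_c$, the map $\Phi_h(\cdot,r)$ has the fixed point $\bar e_h(r)=\frac12\sqrt{r^2-\tau_c^2}$, at which $\tau=\tau_c$. At $\bar e_0(r)$,

$$R_0=4/r^2,\qquad \partial_e\Phi_0=8/r^2-1\in(-1,1). \tag{4.5}$$

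Let $r_\mu=2/\sqrt\mu$, $r^\circ=2^{i_0}\gamma^{j_0}r_\mu$ and $e^\circ=\bar e_0(r^\circ)$. By (4.2), $\mu<4/(r^\circ)^2<\eta'$. For a small $\zeta>0$ independent of $h$, define

$$W=\{(s,e,r)\mid s\le h^{3/2},\ |e-e^\circ|\le\zeta,\ |r-r^\circ|\le\zeta\}.$$

We show that, for suitable small $h$, a run starting in $W$ returns to $W$.

*(a) Large radii are rejected.* Suppose that $|e-e^\circ|\le\zeta$ and $2(r^\circ-\zeta)\le r\le5h^{-3/2}$. By (4.3), $\tau\asymp r$ and $v\ge c\tau/(1+h\tau)$. Also $|p_2|\le Cs/h\le Ch^{1/2}$. So (4.4) gives

$$0<(1-\rho)^{-1}\le C(h+1/r+h^2r).$$

Hence $\rho<0$ when $r$ exceeds a large constant and $h$ is small.

For the remaining bounded values of $r$, we have $\rho=R_0+O(h)$. The function $R_0$ decreases in $r$, and $R_0(e^\circ,2r^\circ)=8/(r^\circ)^2-1<\mu$. So these steps are rejected too.

*(b) The oscillation.* Start in $W$ and put $\omega=|e-\bar e_h(r)|$, so that initially $\omega=O(\zeta)$. By (4.5), there is $\beta<1$ with the following property. While $r\in[r^\circ-\zeta,r_\mu+1]$ and no rejection has occurred,

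$$\rho=4/r^2+O(\omega+h)<\eta,\qquad \omega^+\le\beta\omega+Cs, \tag{4.6}$$

the second relation referring to accepted steps. Indeed, that relation keeps $\omega=O(\zeta)$, which justifies both relations inductively.

Thus $\Delta$ is constant, and $r$ increases at each step by an amount of order $\Delta=O(h^{3/2})$. By (4.6), a rejection occurs before $r$ reaches $r_\mu+1$, but not before it passes $(r^\circ+r_\mu)/2$. Reaching the latter value takes at least $c/\Delta$ steps, after which $\omega=O(h^{3/2})$. Applying (4.6) to the last accepted step and the first rejected one, we find that at the rejection

$$r=r_\mu+O(h),\qquad e=\bar e_h(r)+O(h^{3/2}),\qquad 1+e^2=1/\mu+O(h). \tag{4.7}$$

*(c) The step with halved radius.* By (4.3) and (4.7), this step has

$$\tau^2+v^2e^2=\tfrac14\tau_c^2+e^2+O(h^{3/2})=1+e^2+2h+O(h^{3/2}).$$

Also $v-1=(\tau-1)/(1+h\tau)+O(h^{3/2})$. It follows that $v-1=\mu h+O(h^{3/2})$.

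Since $1-R_0$ is proportional to $r$, we have $\rho=(1+\mu)/2+O(h)$. The step is accepted and the radius is multiplied by $\gamma^\iota$, where $\iota=1$ if $\eta<(1+\mu)/2$ and $\iota=0$ otherwise. With $t_i=\gamma^{i+\iota}/\sqrt\mu>1$, the new state is

$$e_0=h\sqrt{\mu(1-\mu)}\,(1+o(1)),\qquad r_0=t_0(1+O(h)).$$

*(d) The choice of $h$ and the return.* Arbitrarily large multiples of $\log_2\gamma$ come arbitrarily close to integers. Hence there are a sequence $j\to\infty$ and positive integers $n_j$ with $2^{-n_j}t_j\to r^\circ$. Put

$$\hat e_i=h\sqrt{\mu(1-\mu)}\prod_{l=0}^{i-1}(t_l-1),$$

and for $j$ in this sequence determine $h$ by $\hat e_j=e^\circ$.

Then $\log(1/h)\asymp j^2$, so $jt_jh^{1/2}\to0$. All but a bounded number of the factors $t_l-1$ exceed $2$, so

$$\sum_{i<j}\hat e_i^2\le C/t_j^2.$$

Suppose that $i<j$, $e_i\le2\hat e_i$ and $r_i=t_i(1+O(h))$. By (4.3) and (4.4),

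$$v=t_i\big(1+O(ht_j+\hat e_i^2)\big),\qquad 1-\rho\le Ct_i\hat e_i^2\le C/t_j.$$

For large $j$ we have $\rho\ge\eta$ and $\gamma\Delta\le Ct_jh^{3/2}<\Delta_{max}$. Therefore

$$e_{i+1}=(t_i-1)e_i\big(1+O(ht_j+\hat e_i^2)\big),\qquad r_{i+1}=\gamma r_i\big(1+O(t_jh^{3/2})\big).$$

Summed over $i<j$, these relative errors are $o(1)$ and $o(h)$, respectively. So the supposition holds by induction, and

$$e_j=e^\circ+o(1),\qquad 2^{-n_j}r_j=r^\circ+o(1).$$

By (a), the next $n_j$ steps are rejected, and the state is again in $W$. All estimates are uniform over $W$. We fix a large $j$, and with it $h$.

*(e) Entry into $W$ and the limit.* Let $l\ge0$ be the least integer with $s_0:=2^{-l}\Delta_0/r^\circ\le h^{3/2}/2$. If $l>0$, then $\Delta_0/s_0\le4h^{-3/2}$. By (a), every run starting near $(s_0,1+e^\circ s_0)$ enters $W$ after $l$ rejections. It then repeats (b)–(d) forever.

Each cycle has only $j+n_j+2$ iterations outside the oscillation, and they increase $1/s$ by a bounded amount. During the oscillation,

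$$\frac1{s^+}-\frac1s=\frac u{1-us}=\tau_c+O(\omega+s).$$

Hence $s_k\to0$, and the lengths of the oscillations tend to infinity. By (4.6), the mean of $\omega$ over an oscillation tends to zero. Therefore $1/(ks_k)\to\tau_c$. Since $e$ is bounded, $\delta_k/s_k\to1$, which proves the limit.

Finally, $e$ and $v$ are bounded away from zero along the run, so every trial step has $\|p\|\ge ves\ge cs$. Since $s_k\ge c/(k+1)$, neither test of the hybrid method, on the slacks or on the step length, applies before a constant times $1/\max\{\epsilon_1,\epsilon_2\}$ iterations. □

## 5. Concluding Remark

We have determined the local worst-case cost of the interior Gauss-Newton iteration at every solution satisfying (A1)–(A3). For $\theta\ge2$, the freezing threshold of the hybrid method affects its efficiency as well as its numerical stability. Section 3 uses only that $f$ is $C^3$ and that $H$ is positive semidefinite, Lipschitz continuous and subject to (A2), so its results apply to other such model Hessians. The results are local, and we have made no numerical experiments. Whether the slow runs of Section 4 attract almost every starting point remains open.
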